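\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{assumption}[proposition]{Assumption}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{problem}[proposition]{Problem}

\newcommand{\Loss}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dif}{\,\mathrm{d}}

\title{A Short Proof of the Scaling Laws for Gradient Descent\\ and Sign Descent under Zipf's Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kunstner and Bach (2025) determined how many iterations gradient descent and sign descent need to fit a linear bigram model with token frequencies $\pi_k\propto 1/k^\alpha$. Their theorem has six cases, with a transition at $\alpha=1$ for gradient descent and at $\alpha=1/2$ for sign descent. We give a short proof of all six, including the limiting loss curves and their constants. Up to one explicit term, the relative error of either method is the expectation of a bounded function of a random rank $K$ with $\Prob(K=k)\propto k^{-p}$, where $p=\alpha$ for gradient descent and $p=2\alpha$ for sign descent. For $p\le 1$, inverse transform sampling makes the rescaled rank converge pointwise, and four cases follow by bounded convergence. The other two concern a convergent series. The only sums we need to estimate are sums of $k^{-p}$. The same computation shows that, in the original model of sign descent, the step-sizes are asymptotically optimal among all constant step-sizes.
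\end{abstract}

\section{Introduction}

Word frequencies in text are heavy-tailed, and this has been proposed as a reason why Adam trains language models faster than gradient descent \citep{kunstner2024}. \citet{kb} made the effect precise on a linear bigram model with the square loss. They derived the behavior of gradient descent (GD) and of sign descent (SD), a simplification of Adam, as the vocabulary size $d$ grows. Under Zipf's law, a small relative error costs almost $d$ iterations for GD and about $\sqrt d$ for SD.

Their analysis of GD replaces the loss by an integral. The summand changes with time and is not monotone, so they locate its mode, bound the discretization error according to the position of the mode, and show in each regime that this error is negligible. They treat SD separately, by expansions in harmonic sums.

Our aim is to obtain the same theorem with less work. We treat the share of the initial loss held by each coordinate as a probability distribution. This distribution does not change with time or with the step-size, so its limit needs to be computed only once. The algorithm enters through a function with values in $[0,1]$, and its limit can be taken pointwise.

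\subsection{Contributions}
\begin{enumerate}
\item We derive the scaling laws of both methods with a single lemma (Lemma~\ref{lem:rank}), whose proof is the integral test for $\sum k^{-p}$. The unimodality argument and the accompanying error analysis are no longer needed.
\item The proof identifies the transitions at $\alpha=1$ and $\alpha=1/2$ as the same transition, at $p=1$. It also explains why both critical curves equal $1-\tau$: the logarithm of the rank is asymptotically uniform.
\item The limit for SD is computed for arbitrary step-sizes, which gives a matching lower bound over all constant step-sizes.
\end{enumerate}

\subsection{Overview of the results}

Let $\Loss_d(t)$ be the loss of the bigram model after $t$ steps from zero and let $\Loss_d^*$ be its minimum. The \emph{relative error} is
\[
r_d(t)=\frac{\Loss_d(t)-\Loss_d^*}{\Loss_d(0)-\Loss_d^*}.
\]
We use the hypotheses of \citet{kb}. The frequencies follow a power law with exponent $\alpha>0$ (Assumption~\ref{ass:data}), and the oscillations of SD are replaced by their average size (Assumption~\ref{ass:sign}).

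\begin{theorem}[\citealp{kb}]\label{thm:main}
In each case below there is a number of iterations $t=t(d,\varepsilon)$ of the stated order such that
\[
\lim_{\varepsilon\to0}\lim_{d\to\infty}\frac{r_d(t(d,\varepsilon))}{\varepsilon}=1 .
\]
For gradient descent with step-size $1/\pi_1$,
\[
t\asymp d^\alpha\log(1/\varepsilon)\ \text{ if }\alpha<1,\qquad
t\asymp d^{1-\varepsilon}\ \text{ if }\alpha=1,\qquad
t\asymp (1/\varepsilon)^{\frac{\alpha}{\alpha-1}}\ \text{ if }\alpha>1 .
\]
For sign descent with a constant step-size chosen from $d$ and $t$,
\[
t\asymp (1/\varepsilon)^{\frac1{2(1-2\alpha)}}\ \text{ if }\alpha<\tfrac12,\qquad
t\asymp d^{\frac{1-\varepsilon}{2}}\ \text{ if }\alpha=\tfrac12,\qquad
t\asymp (d/\varepsilon)^{1/2}\ \text{ if }\alpha>\tfrac12 .
\]
Here $\asymp$ means equality up to positive factors bounded above and below in terms of $\alpha$ alone, for small $\varepsilon$ and large $d$.
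\end{theorem}

We prove the precise versions, Theorems~\ref{thm:gd} and~\ref{thm:sd}, which give the limiting curves. Theorem~\ref{thm:main} follows by substitution (Appendix~\ref{apx:invert}). Three misprints in the original statements are corrected along the way and listed in Appendix~\ref{apx:compare}. Appendix~\ref{apx:exact} shows that twice as many iterations suffice for SD without Assumption~\ref{ass:sign}.

\subsection{Related work}

\textbf{The original proof.}
The model, the finite-dimensional formulas for the loss, and the scalings of time and step-size are due to \citet{kb}. We rederive what we use. Their proof has six lemmas for GD (C.1--C.6), three propositions for SD (D.2--D.4) and two for the inversion in $\varepsilon$ (E.1--E.2). Its closest point to ours is the case $\alpha=1$ of GD, where they substitute $k=d^z$ in the integral and apply dominated convergence. Lemma~\ref{lem:rank} is an exact version of that substitution, which acts on the sum itself and covers every $p\le1$ and both methods. The one-variable minimizations for SD are essentially theirs. They credit the prediction for GD at $\alpha=1$ to \citet{bulatov}.

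\textbf{Spectral measures and occupancy problems.}
The tools we use are classical. Realizing distributions through their quantile functions is the usual proof of Skorokhod's theorem on the line \citep[Theorem~25.6]{billingsley}. Writing the loss of GD as an integral against a spectral measure, and reading off a power law from the mass near zero, is standard \citep{vy2021,vy2024,bach2025}. Our case $\alpha>1$ of GD is an instance of that argument. The same device gives the expected missing mass in the infinite urn scheme \citep{karlin,ghp}, a quantity that \citet{hutter} studies as a learning curve.

\textbf{Later scaling laws.}
\citet{benhaim} treat the bigram model with the cross-entropy loss at $\alpha=1$. They also pass from sums to integrals, and they describe the order in which words are learned by the logarithm of the rank. Other work concerns bigram models of limited width \citep{enoch}, stochastic sign descent on random features \citep{kim}, and Muon on associative memories \citep{li}. These papers change the model or the algorithm. We know of no proof of the six cases of Theorem~\ref{thm:main} other than the original one.

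\section{Problem setup}

We first put the loss in diagonal form, then state the assumption on the data and the lemma behind the proof.

\begin{problem}[Linear bigram model]\label{prob:bigram}
The rows of $X,Y\in\{0,1\}^{n\times d}$ are the one-hot encodings of the first and second tokens of $n$ pairs. Starting from $W=0$, minimize
\[
\Loss_d(W)=\frac1{2n}\|XW-Y\|_F^2\qquad\text{over } W\in\mathbb{R}^{d\times d}.
\]
\end{problem}

Let $\pi_i$ be the fraction of pairs that start with $i$, and $\pi_{j|i}$ the fraction of those that end with $j$. Then $X^\top X/n=\operatorname{Diag}(\pi)$ and $(X^\top Y/n)_{ij}=\pi_i\pi_{j|i}$. Completing the square gives
\begin{equation}\label{eq:loss}
\Loss_d(W)-\Loss_d^*=\frac12\sum_{i,j=1}^d\pi_i\,\delta_{ij}^2,
\qquad\text{where }\delta_{ij}=\pi_{j|i}-W_{ij}.
\end{equation}
Thus $\delta_{ij}(0)=\pi_{j|i}$, and one step of size $\eta$ maps $\delta_{ij}$ to $(1-\eta\pi_i)\delta_{ij}$ for GD and to $\delta_{ij}-\eta\operatorname{sign}(\delta_{ij})$ for SD. From here on the data enter only through \eqref{eq:loss}.

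\subsection{Modeling assumptions}

Write $H_{d,p}=\sum_{k=1}^d k^{-p}$, and $\zeta(p)$ for its limit when $p>1$.

\begin{assumption}[Power-law data]\label{ass:data}
For some $\alpha>0$ we have $\pi_k=k^{-\alpha}/H_{d,\alpha}$. For every $i$, the vector $(\pi_{1|i},\dots,\pi_{d|i})$ is a permutation of $(\pi_1,\dots,\pi_d)$.
\end{assumption}

\subsection{Strategy for the analysis}

By \eqref{eq:loss}, the $k$th largest entry of row $i$ has initial loss $\frac12\pi_i\pi_k^2$. Its share of the total is
\begin{equation}\label{eq:share}
\frac{i^{-\alpha}}{H_{d,\alpha}}\cdot\frac{k^{-2\alpha}}{H_{d,2\alpha}} .
\end{equation}
The relative error is the average of $(\delta(t)/\delta(0))^2$ with these weights. For GD this ratio depends only on the row $i$, and for SD only on the rank $k$ within the row. In both cases we are averaging over a power law, with exponent $p=\alpha$ or $p=2\alpha$. We generate these laws for all $d$ from one uniform variable.

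\begin{lemma}[Random rank]\label{lem:rank}
Let $p>0$, let $U$ be uniform on $(0,1)$, and let $K=K_{d,p}$ be the smallest $k$ such that $H_{k,p}\ge UH_{d,p}$. Then $\Prob(K=k)=k^{-p}/H_{d,p}$ for $1\le k\le d$. For every value of $U$, as $d\to\infty$,
\[
\frac Kd\to U^{\frac1{1-p}}\quad\text{if }p<1,
\qquad\qquad
\frac{\log K}{\log d}\to U\quad\text{if }p=1 .
\]
\end{lemma}

\begin{proof}
We have $K=k$ exactly when $H_{k-1,p}<UH_{d,p}\le H_{k,p}$. This gives the law of $K$ and shows that $|H_{K,p}-UH_{d,p}|\le1$. If $p\le1$ then $H_{d,p}\to\infty$, so $K\to\infty$ and $H_{K,p}/H_{d,p}\to U$. By the integral test, $H_{k,p}\sim k^{1-p}/(1-p)$ for $p<1$ and $H_{k,1}\sim\log k$. The ratio $H_{K,p}/H_{d,p}$ is therefore equivalent to $(K/d)^{1-p}$ or to $\log K/\log d$, respectively.
\end{proof}

Below, $\tau$ is a rescaled time that is held fixed as $d\to\infty$, and $r(\tau)$ is the limit of the relative error. An equivalence $\sim$ between functions of $\tau$ refers to $\tau\to\infty$.

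\section{Scaling laws for gradient descent}

The statement uses the exponential integral $E_q(\tau)=\int_1^\infty e^{-\tau y}y^{-q}\dif y$ and the Beta function $B(a,b)=\int_0^1v^{a-1}(1-v)^{b-1}\dif v$. We recall that $B(a,b)=\Gamma(a)\Gamma(b)/\Gamma(a+b)\sim\Gamma(a)b^{-a}$ as $b\to\infty$ with $a>0$ fixed \citep[\S5.11, \S5.12]{dlmf}.

\begin{theorem}[Scaling for gradient descent]\label{thm:gd}
Under Assumption~\ref{ass:data}, GD with step-size $1/\pi_1$ satisfies $r_d(t_d(\tau))\to r(\tau)$ as $d\to\infty$, where
\begin{align*}
&\text{if }\alpha<1, & t_d(\tau)&=\lceil\tfrac12\tau d^\alpha\rceil,\ \ \tau>0, &
r(\tau)&=\frac{1-\alpha}{\alpha}E_{1/\alpha}(\tau)\sim\frac{1-\alpha}{\alpha}\frac{e^{-\tau}}{\tau+1},\\
&\text{if }\alpha=1, & t_d(\tau)&=\lceil\tfrac12 d^\tau\rceil,\ \ \tau\in[0,1], &
r(\tau)&=1-\tau,\\
&\text{if }\alpha>1, & t_d(\tau)&=\tau\in\{1,2,\dots\}, &
r(\tau)&\sim\frac{B(1-\frac1\alpha,1+2\tau)}{\alpha\zeta(\alpha)}\sim\frac{C}{(2\tau)^{1-1/\alpha}},
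\end{align*}
with $C=\Gamma(1-\frac1\alpha)/(\alpha\zeta(\alpha))$.
\end{theorem}

\begin{proof}
Each step multiplies row $i$ of $\delta$ by $1-i^{-\alpha}$. By \eqref{eq:share}, with $K=K_{d,\alpha}$,
\begin{equation}\label{eq:gd}
r_d(t)=\E\big[(1-K^{-\alpha})^{2t}\big].
\end{equation}
The integrand lies in $[0,1]$, so pointwise limits pass through the expectation.

\textbf{For $\alpha<1$.}
Lemma~\ref{lem:rank} gives $K\to\infty$ and $2tK^{-\alpha}\to\tau U^{-\alpha/(1-\alpha)}$. Hence, substituting $y=u^{-\alpha/(1-\alpha)}$,
\[
r(\tau)=\int_0^1\exp\big(-\tau u^{-\frac{\alpha}{1-\alpha}}\big)\dif u=\frac{1-\alpha}{\alpha}E_{1/\alpha}(\tau).
\]
The equivalence follows from $\tau e^\tau E_q(\tau)=\int_0^\infty e^{-v}(1+v/\tau)^{-q}\dif v\to1$.

\textbf{For $\alpha=1$.}
The integrand lies between $1-2t/K$ and $e^{-2t/K}$, and Lemma~\ref{lem:rank} gives $t/K=d^{\tau-U+o(1)}$. So the integrand tends to $1$ if $U>\tau$ and to $0$ if $U<\tau$, and $r(\tau)=\Prob(U>\tau)=1-\tau$.

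\textbf{For $\alpha>1$.}
Put $m=2\tau$ and $\beta=1-1/\alpha$. Let $d\to\infty$ in \eqref{eq:gd} and use $(1-\lambda)^m=\int_\lambda^1m(1-v)^{m-1}\dif v$ to get
\[
\zeta(\alpha)r(\tau)=\sum_{k\ge1}k^{-\alpha}(1-k^{-\alpha})^m=\int_0^1G(v)\,m(1-v)^{m-1}\dif v,
\qquad G(v)=\sum_{k\ge v^{-1/\alpha}}k^{-\alpha}.
\]
With $x=v^{-1/\alpha}$, both $G(v)$ and $\int_x^\infty u^{-\alpha}\dif u=v^\beta/(\alpha-1)$ exceed $\int_{\lceil x\rceil}^\infty u^{-\alpha}\dif u$ by an amount in $[0,v]$. They therefore differ by at most $v$. Integration by parts gives $\int_0^1v^am(1-v)^{m-1}\dif v=aB(a,m+1)$. Taking $a=\beta$ and $a=1$,
\[
\Big|\zeta(\alpha)r(\tau)-\frac{B(\beta,m+1)}{\alpha}\Big|\le\frac1{m+1}.
\]
Both equivalences follow, since $B(\beta,m+1)\sim\Gamma(\beta)m^{-\beta}$ and $\beta<1$.
\end{proof}

\section{Scaling laws for sign descent}

The argument for SD is the same with $p=2\alpha$. There is one additional term, which comes from the oscillations and has to be balanced by the choice of step-size.

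\subsection{Sign descent dynamics}

Under SD, each $\delta_{ij}$ decreases by $\eta$ per step until it overshoots zero. It then alternates between two values whose magnitudes sum to $\eta$. Assumption~4.1 of \citet{kb} replaces these magnitudes by their mean. We state it in unrolled form.

\begin{assumption}[Averaged oscillations]\label{ass:sign}
After $T\ge1$ steps of size $\eta$,
\[
|\delta_{ij}(T)|=\begin{cases}\delta_{ij}(0)-T\eta&\text{if }\delta_{ij}(0)\ge T\eta,\\ \eta/2&\text{otherwise.}\end{cases}
\]
\end{assumption}

Following the same paper, write the step-size as $\eta=\pi_1/(T\phi^\alpha)$ with $\phi>0$. Let $r_d(T,\phi)$ be the resulting relative error and $r_d^*(T)=\inf_{\phi>0}r_d(T,\phi)$.

\begin{proposition}\label{prop:sd}
For $1\le\phi\le d$ and $K=K_{d,2\alpha}$, we have $r_d(T,\phi)=D+Q$, where
\begin{equation}\label{eq:sd}
D=\E\Big[\big(1-(K/\phi)^\alpha\big)_+^2\Big],
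\qquad
Q=\frac{d-\lfloor\phi\rfloor}{4T^2\phi^{2\alpha}H_{d,2\alpha}},
\end{equation}
and $x_+=\max\{x,0\}$. The infimum defining $r_d^*(T)$ can be restricted to $1\le\phi\le d$.
\end{proposition}

\begin{proof}
We have $T\eta/\pi_k=(k/\phi)^\alpha$. An entry of rank $k\le\phi$ thus keeps a fraction $(1-(k/\phi)^\alpha)^2$ of its loss, which gives $D$ by \eqref{eq:share}. Each of the other $d-\lfloor\phi\rfloor$ ranks contributes $(\eta/2)^2/(\pi_1^2H_{d,2\alpha})$, which gives $Q$. Finally, replacing $\phi>d$ by $d$, or $\phi<1$ by $1$, decreases every $|\delta_{ij}(T)|$.
\end{proof}

\subsection{Scaling of the step-size}

Increasing $\phi$ raises $D$ and lowers $Q$. The following choices of \citet{kb} will appear in the proof as the minimizers of the limit of $D+Q$.

\begin{definition}\label{def:scaling}
The budget and step-size at rescaled time $\tau$ are given by
\begin{align*}
&\text{if }\alpha<\tfrac12, & T_d(\tau)&=\tau, & \phi_d(\tau)&=d/\max\{1,b\}, & &\tau\in\{1,2,\dots\},\\
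&\text{if }\alpha=\tfrac12, & T_d(\tau)&=\lceil\tfrac12d^{\tau/2}\rceil, & \phi_d(\tau)&=d^{1-\tau}, & &\tau\in[0,1],\\
&\text{if }\alpha>\tfrac12, & T_d(\tau)&=\lceil\tfrac12\tau\sqrt d\,\rceil, & \phi_d(\tau)&=(1+\tau^{-2})^{1/\alpha}, & &\tau\ge(2^\alpha-1)^{-1/2},
\end{align*}
where, in the first line, $b=c_1+4c_2\tau^2$ with $c_1=1-\frac1{2\alpha}$ and $c_2=\frac{\alpha}{1-\alpha}$.
\end{definition}

\subsection{Asymptotic behavior}

\begin{theorem}[Scaling for sign descent]\label{thm:sd}
Under Assumptions~\ref{ass:data} and~\ref{ass:sign}, with the scalings of Definition~\ref{def:scaling}, both $r_d(T_d(\tau),\phi_d(\tau))$ and $r_d^*(T_d(\tau))$ converge to $r(\tau)$ as $d\to\infty$, where
\begin{align*}
&\text{if }\alpha<\tfrac12, &
r(\tau)&=\left\{\begin{array}{ll}2\alpha c_2&\text{if }b\le1\\ b^{2\alpha}/(4\tau^2)&\text{if }b>1\end{array}\right\}\sim\frac{c_2^{2\alpha}}{(2\tau)^{2-4\alpha}},\\
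&\text{if }\alpha=\tfrac12, & r(\tau)&=1-\tau,\\
&\text{if }\alpha>\tfrac12, & r(\tau)&=\frac1{\zeta(2\alpha)(1+\tau^2)}\sim\frac1{1+\zeta(2\alpha)\tau^2}.
\end{align*}
\end{theorem}

\begin{proof}
Let $T=T_d(\tau)$ and let $\phi\in[1,d]$ depend on $d$ in any way. We show that $\liminf(D+Q)\ge r(\tau)$, and that $D+Q\to r(\tau)$ when $\phi=\phi_d(\tau)$. In each case we assume that a rescaling of $\phi$ converges in a compact range. This holds for $\phi_d(\tau)$, and for the lower bound it can be arranged by passing to a subsequence.

\textbf{For $\alpha<1/2$.}
Suppose $d/\phi\to y\in[1,\infty]$. Since $H_{d,2\alpha}\sim d^{1-2\alpha}/(1-2\alpha)$,
\[
Q\to(1-2\alpha)(1-1/y)\,y^{2\alpha}/(4\tau^2).
\]
This is infinite if $y=\infty$, so let $y<\infty$. By Lemma~\ref{lem:rank}, $K/d$ tends to $U^{1/(1-2\alpha)}$, which has density $(1-2\alpha)x^{-2\alpha}$ on $(0,1)$. Bounded convergence gives
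\[
D\to(1-2\alpha)\int_0^{1/y}(x^{-\alpha}-y^\alpha)^2\dif x=\frac{2\alpha^2}{1-\alpha}\,y^{2\alpha-1}.
\]
Adding the two limits,
\[
D+Q\to F(y)=\frac{(1-2\alpha)y^{2\alpha}+2\alpha b\,y^{2\alpha-1}}{4\tau^2}.
\]
The derivative $F'(y)$ has the sign of $y-b$, so the minimum over $y\ge1$ is at $\max\{1,b\}=d/\phi_d(\tau)$. Its value is $F(1)=2\alpha c_2$ or $F(b)=b^{2\alpha}/(4\tau^2)$.

\textbf{For $\alpha=1/2$.}
Suppose $\log\phi/\log d\to x\in[0,1]$. Lemma~\ref{lem:rank} gives $K/\phi=d^{U-x+o(1)}$, so $D\to\Prob(U<x)=x$ by bounded convergence. If $x<1-\tau$, then $Q=d^{1-\tau-x+o(1)}\to\infty$. For every $x$ we thus have $\liminf(D+Q)\ge1-\tau$. For $\phi=d^{1-\tau}$ we have $D\to1-\tau$ and $Q\le1/H_{d,1}\to0$.

\textbf{For $\alpha>1/2$.}
Suppose $\phi^{-\alpha}\to s\in[0,1]$. The terms of $H_{d,2\alpha}D=\sum_{k\ge1}(k^{-\alpha}-\phi^{-\alpha})_+^2$ are dominated by the summable sequence $k^{-2\alpha}$. Also $H_{d,2\alpha}Q\to s^2/\tau^2$, because $4T^2/d\to\tau^2$ and either $\phi$ is bounded or $s=0$. Therefore
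\[
H_{d,2\alpha}(D+Q)\to\sum_{k\ge1}(k^{-\alpha}-s)_+^2+\frac{s^2}{\tau^2}
\ \ge\ (1-s)^2+\frac{s^2}{\tau^2}\ \ge\ \frac1{1+\tau^2}.
\]
The choice $\phi_d(\tau)$ gives $s=\tau^2/(1+\tau^2)$, for which the second inequality is an equality. So is the first, since $\tau^2\ge1/(2^\alpha-1)$ means $s\ge2^{-\alpha}$. Dividing by $H_{d,2\alpha}\to\zeta(2\alpha)$ finishes the proof.
\end{proof}

For $\alpha>1/2$ and $0<\tau<(2^\alpha-1)^{-1/2}$, \citet{kb} give an empirical fit and no guarantee. The limit in the last display is valid there too. Its minimum over $s\in[0,1]$, divided by $\zeta(2\alpha)$, is the limit of $r_d^*(\lceil\frac12\tau\sqrt d\,\rceil)$ for every $\tau>0$.

\section{Conclusion}

The six scaling laws depend on where the initial loss is located. Under weights $k^{-p}$, it lies at ranks of order $d$ when $p<1$, is spread uniformly in $\log k/\log d$ when $p=1$, and lies at bounded ranks when $p>1$. The progress of GD depends on the row, for which $p=\alpha$. The progress of SD depends on the rank within the row, for which $p=2\alpha$.

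The proof shares the scope of the original theorem. It relies on the square loss, which makes the coordinates evolve independently, and it gives limits without rates of convergence in $d$. Its lower bounds for SD concern the averaged dynamics of Assumption~\ref{ass:sign}. The upper bounds transfer to the exact algorithm, but the lower bounds need not (Appendix~\ref{apx:exact}).

\begin{thebibliography}{99}

\bibitem[Bach(2025)]{bach2025}
F.~Bach. On the effectiveness of the z-transform method in quadratic optimization. arXiv:2507.03404, 2025.

\bibitem[Benhaim et~al.(2026)]{benhaim}
A.~Benhaim, F.~Bach and F.~Kunstner. The cross-entropy gap: scaling laws for sign descent and gradient descent. arXiv:2612.02334, 2026.

\bibitem[Billingsley(1995)]{billingsley}
P.~Billingsley. \emph{Probability and Measure}. Third edition, Wiley, 1995.

\bibitem[Bulatov(2023)]{bulatov}
Y.~Bulatov. Blog post on gradient descent under harmonic eigenvalue decay, 2023. As cited by Kunstner and Bach (2025).

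\bibitem[Enoch and Dohmatob(2026)]{enoch}
J.~Enoch and E.~Dohmatob. Exact scaling laws for a random-features bigram model. arXiv:2610.19281, 2026.

\bibitem[Gnedin et~al.(2007)]{ghp}
A.~Gnedin, B.~Hansen and J.~Pitman. Notes on the occupancy problem with infinitely many boxes: general asymptotics and power laws. \emph{Probability Surveys} 4:146--171, 2007.

\bibitem[Hutter(2021)]{hutter}
M.~Hutter. Learning curve theory. arXiv:2102.04074, 2021.

\bibitem[Karlin(1967)]{karlin}
S.~Karlin. Central limit theorems for certain infinite urn schemes. \emph{Journal of Mathematics and Mechanics} 17:373--401, 1967.

\bibitem[Kim et~al.(2026)]{kim}
J.~Kim, D.~Song and C.~Yun. Scaling laws of SignSGD in linear regression: when does it outperform SGD? arXiv:2603.02069, 2026.

\bibitem[Kunstner and Bach(2025)]{kb}
F.~Kunstner and F.~Bach. Scaling laws for gradient descent and sign descent for linear bigram models under Zipf's law. arXiv:2505.19227, May 2025.

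\bibitem[Kunstner et~al.(2024)]{kunstner2024}
F.~Kunstner, A.~Milligan, R.~Yadav, M.~Schmidt and A.~Bietti. Heavy-tailed class imbalance and why Adam outperforms gradient descent on language models. \emph{NeurIPS}, 2024.

\bibitem[Li et~al.(2026)]{li}
B.~Li, K.~Wang, H.~Zhong, P.~Lu and L.~Wang. Muon in associative memory learning: training dynamics and scaling laws. arXiv:2602.05725, 2026.

\bibitem[NIST(2010)]{dlmf}
F.~W.~J.~Olver, D.~W.~Lozier, R.~F.~Boisvert and C.~W.~Clark, editors. \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press, 2010. \url{https://dlmf.nist.gov}.

\bibitem[Velikanov and Yarotsky(2021)]{vy2021}
M.~Velikanov and D.~Yarotsky. Explicit loss asymptotics in the gradient descent training of neural networks. \emph{NeurIPS}, 2021.

\bibitem[Velikanov and Yarotsky(2024)]{vy2024}
M.~Velikanov and D.~Yarotsky. Tight convergence rate bounds for optimization under power law spectral conditions. \emph{Journal of Machine Learning Research} 25(81):1--78, 2024.

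\end{thebibliography}

\appendix
\part*{Supplementary Material}

Appendix~\ref{apx:invert} deduces Theorem~\ref{thm:main} from Theorems~\ref{thm:gd} and~\ref{thm:sd}. The proof does not use Appendices~\ref{apx:compare} and~\ref{apx:exact}, which relate our statements to the original ones and to exact sign descent.

\section{Scaling as a function of the relative error}\label{apx:invert}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For small $\varepsilon$, choose $\tau$ from the table. Set $t(d,\varepsilon)=t_d(\tau)$ for GD, and $t(d,\varepsilon)=T_d(\tau)$ with $\phi=\phi_d(\tau)$ for SD.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\toprule
& GD ($p=\alpha$) & SD ($p=2\alpha$)\\
\midrule
$p<1$ & $r^{-1}(\varepsilon)$ & $\big\lceil\frac12(c_2^{2\alpha}/\varepsilon)^{1/(2-4\alpha)}\big\rceil$\\
$p=1$ & $1-\varepsilon$ & $1-\varepsilon$\\
$p>1$ & $\big\lceil\frac12(C/\varepsilon)^{\alpha/(\alpha-1)}\big\rceil$ & $\big(\frac1{\zeta(2\alpha)\varepsilon}-1\big)^{1/2}$\\
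\bottomrule
\end{tabular}
\end{center}
For GD with $\alpha<1$, the function $r$ decreases continuously from $1$ to $0$ and $\log r(\tau)\sim-\tau$. So $r^{-1}(\varepsilon)$ exists and is equivalent to $\log(1/\varepsilon)$ as $\varepsilon\to0$. All six budgets thus have the stated order. By Theorems~\ref{thm:gd} and~\ref{thm:sd}, $r(\tau)/\varepsilon\to1$ for the two rounded entries, and $r(\tau)=\varepsilon$ for the other four.
\end{proof}

These budgets are also necessary. By \eqref{eq:gd} and \eqref{eq:sd}, the errors $r_d(t)$ of GD and $r_d^*(T)$ of SD are non-increasing in the number of steps. Fix $\lambda>1$, take $\varepsilon$ small and then $d$ large. The error after $t(d,\lambda\varepsilon)$ steps exceeds $\varepsilon$, for SD with every constant step-size, and so does the error after fewer steps.

\section{Comparison with the original statements}\label{apx:compare}

Theorems~\ref{thm:main}, \ref{thm:gd} and~\ref{thm:sd} correspond to Theorems~1.1, 3.1 and~4.5 of the May 2025 version of \citet{kb}. We round iteration counts to integers and correct three misprints.
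\begin{enumerate}
\item For GD with $\alpha>1$, the last equivalent is printed as $C/\tau^{1-1/\alpha}$. The Beta function that precedes it is correct and gives $C/(2\tau)^{1-1/\alpha}$.
\item For SD with $\alpha<1/2$, the constant $c_2$ is printed as $\alpha/(\alpha-1)$, which would make the error $2\alpha c_2$ negative. The computation in their Appendix~D uses $\alpha/(1-\alpha)$, as we do.
\item For SD with $\alpha>1/2$, the budget in their Theorem~1.1 is typeset as $d/\varepsilon^{1/2}$. Their Proposition~E.2 shows that $(d/\varepsilon)^{1/2}$ is meant.
\end{enumerate}
Our condition $b\le1$ is their condition $\tau^2\le(1-c_1)/(4c_2)$. For $\alpha>1/2$, their Theorem~4.5 concerns $\tau\to\infty$, and the range of $\tau$ in Definition~\ref{def:scaling} contains the range of their Proposition~D.4.

\section{Sign descent with exact oscillations}\label{apx:exact}

Here we keep Assumption~\ref{ass:data} and run the exact update $\delta\mapsto\delta-\eta\operatorname{sign}(\delta)$, with $\operatorname{sign}(0)=0$.

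\begin{proposition}\label{prop:exact}
The relative error of exact sign descent satisfies the following bounds.
\begin{enumerate}
\item[(i)] After $2T$ steps of size $\eta/2$, it is at most the error under Assumption~\ref{ass:sign} after $T$ steps of size $\eta$.
\item[(ii)] After an even number $T$ of steps of size $\pi_1/T$, it is at most $\sum_{k\ge1}\min\{k^{-2\alpha},T^{-2}\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
With step-size $h$, a positive coordinate decreases by $h$ until it enters $(-h,h)$. It then stays in that interval and returns to the same value every two steps. After $m$ steps its magnitude is therefore $\delta(0)-mh$ if this is non-negative, and less than $h$ otherwise. Taking $m=2T$ and $h=\eta/2$ proves (i), coordinate by coordinate.

In (ii), $h=\pi_1/T$ and every $\delta(0)$ is at most $Th$, so every coordinate ends in $(-h,h)$. Those that start there end at their initial value. Hence $|\delta(T)|\le\min\{\delta(0),h\}$, and the bound follows from \eqref{eq:share} and $H_{d,2\alpha}\ge1$.
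\end{proof}

By (i), exact SD attains the accuracies of Theorem~\ref{thm:main} with twice the stated budget. For $\alpha>1/2$, the bound in (ii) tends to $0$ as $T\to\infty$, uniformly in $d$. The necessity of order $\sqrt d$ iterations is thus a property of the averaged dynamics, and it fails for the even iterates of the exact method started at zero.

\end{document}
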